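# POLYNOMIAL-TIME PROJECTION PURSUIT AND REDUCED-RANK CLUSTERING FOR ARBITRARY SUB-GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

The reduced-rank clustering model requires one low-dimensional projection of the data to be a Gaussian mixture and leaves all other directions unspecified. Fitting it is a nonconvex search over projections, for which global guarantees have required a model for those other directions. This paper shows that sub-Gaussian tails alone make the search tractable. For fixed rank, accuracy and sub-Gaussian constant, an algorithm running in time polynomial in the dimension returns a list of projections whose distributions approximate the distribution of every projection of the data. Consequently every Wasserstein-continuous projection index, including the reduced-rank mixture likelihood, can be maximized globally to any fixed accuracy, and an identifiable clustering can be recovered. The proof shows that the moments of a sub-Gaussian vector along a direction are controlled by randomized quadratic tests on that direction. The result fails for sub-exponential data under the randomized exponential time hypothesis, and without a tail condition fitting the model is NP-hard.

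*Mathematics subject classification:* 62H30, 68W25, 90C26.

*Key words:* Clustering, Reduced-rank model, Projection pursuit, Sub-Gaussian distribution, Approximation scheme.

## 1. Introduction

Clusters in high-dimensional data are often visible only in a few linear combinations of the variables. Projection pursuit [11, 15] looks for these combinations by optimizing an index of the projected distribution. Yang, Wang and Ma [22] give the idea a model-based form. They assume only that $B^TX$ is a Gaussian mixture for some $p\times r$ matrix $B$ with orthonormal columns, and fit the projected likelihood by an EM algorithm. Their theory concerns a local optimizer, and leaves open whether a good projection can be found efficiently. Exhaustive search takes time exponential in $p$.

Existing polynomial-time guarantees restrict the remaining directions, which we call the background. In [17] the whole vector is a Gaussian mixture, and the computational thresholds of [9, 16] concern isotropic noise. Non-Gaussian component analysis [5, 13, 19] takes the background to be Gaussian and independent of the signal. In [20] it may be non-Gaussian, but independence is kept and moment conditions are added.

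The closest result for general sub-Gaussian data is due to Diakonikolas, Hopkins, Pensia and Tiegel [7]. They certify upper bounds on the $m$th directional moments with a loss of $C^m$, and can thereby cluster components whose means are far apart relative to their sub-Gaussian scale. Such bounds do not locate a nearly optimal direction. Without assumptions, approximating even the largest fourth moment is intractable under the exponential time hypothesis [4, 14], although algorithms exist for specially structured tensors [6].

In this paper, the search over projections is solved to any fixed accuracy, in polynomial time, for every sub-Gaussian distribution. The background may be discrete or multimodal, and may depend on the signal in any way. The algorithm approximates the entire set of $r$-dimensional projected distributions, so it serves all continuous indices at once. To our knowledge, no such scheme was known even for maximizing skewness or kurtosis.

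Several ingredients are borrowed. The search uses matrix multiplicative weights [2], in the manner of online learning of quantum states [1], together with an energy decrement as in weak regularity lemmas [12]. Lemma A.1 is a vector form of the information bound in [18]. The tensors of Section 2.3 are related to higher-order Stein kernels [10], and the sub-exponential counter example adapts [4, 14]. The new step is Proposition 2.1, which reduces sub-Gaussian moments of every order to quadratic tests.

Section 2 describes the model and the algorithm, and Section 3 explains how a final projection is selected. Section 4 states the main results, and Section 5 is a summary. The appendices contain the proofs and two counter examples for heavier tails.

## 2. Reduced-rank Clustering with an Unspecified Background

We observe independent copies of $X\in\mathbb R^p$, where $p\ge2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|\cdot\|_q$ for the $L^q$ norm. Running time counts real arithmetic operations. Elementary functions, spectral decompositions, and uniform and normal random draws are treated as primitives.

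### 2.1. The model and moment forms

Let $\mathrm{St}(p,r)=\{B\in\mathbb R^{p\times r}:B^TB=I_r\}$, and let $\nu_B$ be the distribution of $B^TX$. The model of [22] states that, for some $B^*\in\mathrm{St}(p,r)$ and some $\vartheta^*$,

$$
\nu_{B^*}=G_{\vartheta^*},\qquad\text{where}\quad G_\vartheta=\sum_{k=1}^K\pi_kN_r(\mu_k,\Sigma_k). \tag{2.1}
$$

Our only condition on the background is the tail bound

$$
E\cosh\langle u,X\rangle\le\exp(\kappa^2|u|^2/2)\quad\text{for all }u\in\mathbb R^p. \tag{2.2}
$$

Call a random vector $Z\in\mathbb R^d$ *standard* if $Ee^{\langle u,Z\rangle}\le e^{|u|^2/2}$ for all $u$. A *moment form* of degree $m$ is a function

$$
F(w)=E[h\langle w,Z\rangle^m], \tag{2.3}
$$

where $Z$ is standard, $|h|\le1$, and the pair $(h,Z)$ can be sampled. The weight $h$ may depend on $Z$ arbitrarily.

Moments of $\nu_B$ are of this kind. Put $d=pr$ and $w=\mathrm{vec}(B)/\sqrt r$. For a unit vector $\theta\in\mathbb R^r$ and an independent random sign $\xi$, the choice $Z=\theta\otimes\xi X/\kappa$ and $h=\xi^m$ gives

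$$
F(w)=(\kappa\sqrt r)^{-m}E\langle\theta,B^TX\rangle^m. \tag{2.4}
$$

It therefore suffices to reproduce the values of finitely many moment forms at an unknown vector $w^*$.

### 2.2. A random search algorithm

A *state* is a positive semidefinite $d\times d$ matrix $\rho$ with $\mathrm{tr}\,\rho\le1$. A *test* is a random symmetric matrix $M$ with $\|M\|\le1$. Given $\rho$, the *discrepancy* of a vector $w$ is

$$
D_M(w)=E\,|w^TMw-\mathrm{tr}(\rho M)|.
$$

**Proposition 2.1.** *(Quadratic tests) For all $m,N$ and $\epsilon>0$ there is $\delta\in(0,1/2)$ with the following property. Let $d\ge1/\delta$, let $F_1,\dots,F_N$ be moment forms of degree at most $m$, let $|v|\le2$, and let $\rho$ be a state with $\|\rho\|\le\delta$. In time polynomial in $d$, and with probability at least $1/2$, one can construct a polynomial-time sampler for a test $M$ such that*

$$
\max_i|F_i(v+w)-F_i(v+w')|\le\epsilon
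$$

*for all $w,w'$ in the unit ball with $D_M(w)\le\delta$ and $D_M(w')\le\delta$.*

The algorithm keeps a vector $v$, and a state $\rho$ that describes the residual $w^*-v$. If the residual fails the test, the state can be improved. If it passes, it can be replaced by a random vector with covariance $\rho$. The algorithm does not know $w^*$, so it guesses which case occurs. Only $O(\log d)$ correct guesses are needed.

**Algorithm 2.1. One run of the search**

**Require:** $F_1,\dots,F_N$ and $\epsilon$. Take $\delta$ from Proposition 2.1. Set $\beta=\delta^2/8$, $\gamma=\beta/4$, $v=0$ and $H=0$.

Repeat the following at most $t_0=\lceil(2/\beta+1)(\gamma^{-2}\log(1+d)+1)\rceil$ times, aborting if $|v|>2$.

1. Compute $\rho=e^H/(1+\mathrm{tr}\,e^H)=\sum_i\lambda_ie_ie_i^T$, with $\lambda_1\ge\dots\ge\lambda_d$.
2. If $\lambda_1>\beta$, make one of three moves, chosen uniformly:
   - (a) set $H\leftarrow H-\gamma e_1e_1^T$;
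   - (b$\pm$) set $v\leftarrow v\pm\sqrt{\beta/2}\,e_1$ and $H\leftarrow0$.
3. If $\lambda_1\le\beta$, construct the test for $(v,\rho)$ and make one of three moves, chosen uniformly:
   - (c$\pm$) draw $M$ and set $H\leftarrow H\pm\gamma M$;
   - (d) draw independent signs $\xi_i$, return $v+\sum_i\xi_i\sqrt{\lambda_i}\,e_i$, and stop.

### 2.3. Constructing the test

Fix a form (2.3) with $m\ge2$. Let $P_b$ be the spectral projector of $\rho+I/d$ for the interval $(4^{-b-1},4^{-b}]$. The integer $b$ runs from the first nonzero projector to the last. The symbols $P_{<b}$, $P_{\le b}$ and $P_{>b}$ denote the corresponding sums.

For a large constant $\sigma$ and an independent $G\sim N(0,I_d)$, define

$$
N_b=\sigma\sum_{j\le b}2^{j-b}P_j,\qquad Y_b=P_{\le b}Z+N_bG. \tag{2.5}
$$

Let $a_b$ be the least squares fit of the vector $hZ$ by polynomials of degree at most $m-1$ in $Y_b$, computed from a preliminary sample.

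The Wick product $\mathcal H(u_1,\dots,u_k)$ is the coefficient of $t_1\cdots t_k$ in $\exp(\langle u,G\rangle-|u|^2/2)$, where $u=\sum_it_iu_i$. It equals $1$ for $k=0$ and has mean zero otherwise. The Hermite coefficients of the fit are the multilinear forms

$$
\tau_{b,k}(z)(u_0,\dots,u_k)=E_G\big[\langle u_0,a_b(P_{\le b}z+N_bG)\rangle\,\mathcal H(u_1,\dots,u_k)\big]. \tag{2.6}
$$

They can be computed from the coefficients of $a_b$ in polynomial time.

Let $s$ be an independent uniform variable on $[0,1]$. For each $b$ put

$$
A_0=(1-s)P_b+P_{>b},\qquad A_1=P_b,\qquad A_2=\dots=A_{m-1}=P_{<b}+sP_b.
$$

For $S\subseteq\{1,\dots,m-1\}$, define

$$
\begin{aligned}
T_{b,S}\big(w_0,(w_i)_{i\in S}\big)&=\tau_{b,|S|}(Z)\big(A_0w_0,(N_bA_iw_i)_{i\in S}\big),\\
q_{b,S}(w)&=\prod_{i\in\{1,\dots,m-1\}\setminus S}\langle A_iw,Z\rangle.
\end{aligned} \tag{2.7}
$$

Write $T(w)$ for $T(w,\dots,w)$. Appendix A shows that, on the unit ball,

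$$
F(w)=m(m-1)\sum_b\sum_SE[T_{b,S}(w)\,q_{b,S}(w)]+O(\delta). \tag{2.8}
$$

A sub-Gaussian vector is hard to predict from a very noisy observation, and this makes the terms with $S=\emptyset$ small on vectors that pass suitable tests. Further tests make the terms with $|S|\ge2$ small, and turn those with $|S|=1$ into moment forms of degree $m-2$. The construction is then repeated on those forms.

## 3. Selection among the Candidates

We apply Algorithm 2.1 to finitely many forms (2.4), and to quadratic forms that record $B^TB$. It is run polynomially many times with fresh observations. Each output is reshaped into a $p\times r$ matrix and replaced by its polar factor. This gives a list $\mathcal L\subset\mathrm{St}(p,r)$.

Let $\Theta$ be the set of admissible mixture parameters. A final pair $(\widehat B,\widehat\vartheta)$ is chosen from $\mathcal L$ and a finite net of $\Theta$, using a validation sample and one of two criteria.

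The *likelihood criterion* maximizes the sample version of the unpenalized objective of [22],

$$
\ell(B,\vartheta)=E\log\sum_{k=1}^K\pi_k\phi(B^TX;\mu_k,\Sigma_k), \tag{3.1}
$$

where $\phi$ is the Gaussian density. This objective also rewards directions of small variance, so its maximizer need not be $B^*$.

The *fit criterion* minimizes the largest difference between the sample moments of $\langle\theta,B^TX\rangle$ and the corresponding moments of $G_\vartheta$. The finitely many directions and orders are those in (A.8).

## 4. Theory

Let $W_2$ be the quadratic Wasserstein distance. We use two assumptions.

**Assumption 1.** The vector $X$ satisfies (2.2).

**Assumption 2.** The set $\Theta$ is a fixed compact set of parameters of $K$-component mixtures on $\mathbb R^r$ with nonsingular covariances.

Assumption 2 covers the bounds on means and eigenvalues imposed in [22].

**Theorem 4.1.** *(Approximation of all projections) For all $r,\kappa$ and $\epsilon>0$, there are a constant $C$ and a randomized algorithm using at most $p^C$ observations and operations with the following property. Under Assumption 1 it returns a list $\mathcal L\subset\mathrm{St}(p,r)$ such that, with probability at least $0.99$,*

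$$
\sup_{B\in\mathrm{St}(p,r)}\ \min_{\widehat B\in\mathcal L}\ W_2(\nu_{\widehat B},\nu_B)\le\epsilon.
$$

Theorem 4.1 does not assume (2.1). For any fixed $W_2$-continuous index, the list contains a nearly optimal projection once $\epsilon$ is small enough. In particular, it gives an additive polynomial-time approximation scheme for $\max_{|u|=1}E\langle u,X\rangle^m$, for every fixed $m$.

Next, let $\psi_{B,\vartheta}(x)=\arg\max_k\pi_k\phi(B^Tx;\mu_k,\Sigma_k)$ be the cluster assignment.

**Theorem 4.2.** *(Global fitting and clustering) Under Assumptions 1 and 2, for every fixed $\epsilon>0$, each of the following is achieved in time polynomial in $p$, with probability at least $0.9$.*

*(i) The likelihood criterion gives $\ell(\widehat B,\widehat\vartheta)\ge\sup_{B,\vartheta}\ell(B,\vartheta)-\epsilon$.*

*(ii) If (2.1) holds with $\vartheta^*\in\Theta$, the fit criterion gives $W_2(\nu_{\widehat B},G_{\widehat\vartheta})\le\epsilon$.*

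*(iii) In the setting of (ii), suppose that $\Theta$ is invariant under orthogonal transformations, and that its mixtures have positive weights and distinct components. For each $\zeta>0$ there is $\eta=\eta(\zeta,\kappa,\Theta)>0$ such that the following holds. If $\epsilon\le\eta$ and*

$$
\inf_{\vartheta\in\Theta}W_2(\nu_B,G_\vartheta)\le\epsilon\quad\Longrightarrow\quad\min_{O^TO=I_r}\|B-B^*O\|\le\eta, \tag{4.1}
$$

*then, after relabeling, $\psi_{\widehat B,\widehat\vartheta}$ and $\psi_{B^*,\vartheta^*}$ disagree on a new observation with probability at most $\zeta$.*

Condition (4.1) is an identifiability condition: no substantially different projection fits the model. Theorem 4.2 shows that identifiability at a fixed accuracy is enough for efficient clustering.

The last result concerns finite-precision randomized algorithms and the case $r=1$.

**Theorem 4.3.** *(Heavier tails) (i) Replace (2.2) by $\sup_{|u|=1}Ee^{|\langle u,X\rangle|/\kappa}\le2$. For some absolute $\kappa$ and $\epsilon$, an algorithm as in Theorem 4.1 would decide 3-SAT instances of size $n$ in time $\exp(\sqrt n\,(\log n)^{O(1)})$.*

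*(ii) Fix $s>0$ and let $G_*=\frac12N(-1,s^2)+\frac12N(1,s^2)$. With no tail condition, there is $\epsilon>0$ for which finding $B$ with $W_2(\nu_B,G_*)\le\epsilon$ is NP-hard, even when some projection has distribution exactly $G_*$.*

## 5. Summary

Sub-Gaussian tails are enough to search globally over low-dimensional projections in polynomial time. The reduced-rank mixture model can therefore be fitted without any model for its background. Under the randomized exponential time hypothesis, sub-exponential tails are not enough for the search.

The exponent of $p$ is large, and the algorithm is not proposed for practical use. Some growth of the exponent is expected, since statistical query algorithms face $p^{\Omega(K)}$ lower bounds even with a Gaussian background [8]. We have not treated the group Lasso penalty of [22] or sample sizes smaller than $p$. Tails between sub-exponential and sub-Gaussian also remain open.

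## Appendix A: Technical Proofs

In the three lemmas, $C$ denotes constants depending only on the degree. A standard vector satisfies $EZ=0$, $EZZ^T\preceq I$ and $\|\langle u,Z\rangle\|_q\le C_q|u|$. Hence moment forms are bounded and $C$-Lipschitz on the ball of radius $3$. If $A$ is a random matrix independent of $Z$ with $\|A\|\le1$, then $AZ$ is standard.

Several tests can be merged by choosing one uniformly at random. If the merger of $n$ tests has discrepancy at most $\delta$, each of them has discrepancy at most $n\delta$.

**Lemma A.1.** *If $Z$ is standard and $|h|\le1$, then for any random vector $Y$,*

$$
E\,|E[hZ\mid Y]|^2\le2\{I(Z;Y)+\log2\},
$$

*where $I(\cdot\,;\cdot)$ is mutual information.*

*Proof.* For a distribution $\nu$ with finite relative entropy $\mathrm{KL}$ with respect to the law of $Z$, the entropy inequality gives $\langle u,E_\nu Z\rangle\le\mathrm{KL}+|u|^2/2$. Taking $u=E_\nu Z$ yields $|E_\nu Z|^2\le2\,\mathrm{KL}$.

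Let $\xi\in\{-1,1\}$ satisfy $E[\xi\mid h,Z,Y]=h$. Then $E[hZ\mid Y]=E[\xi E[Z\mid Y,\xi]\mid Y]$. Its expected squared norm is at most

$$
E|E[Z\mid Y,\xi]|^2\le2I(Z;Y,\xi)\le2\{I(Z;Y)+\log2\}.\qquad\square
$$

For a multilinear form $T$, let $T\times_iu$ be the tensor obtained by inserting $u$ in slot $i$.

**Lemma A.2.** *Let $T$ be a random $k$-linear form, $k\ge2$, with $E\|T\times_iu\|_F^2\le|u|^2$ for all $i$ and $u$. Let $\rho$ be a state with $\|\rho\|\le\delta'$. Put $z=\mathrm{tr}(\rho T)$ if $k=2$, and $z=0$ if $k\ge3$. There are at most two tests, efficiently sampled from a draw of $T$, such that*

$$
E|T(w)-z|\le C\sqrt{\delta'}
$$

*whenever $|w|\le1$ and $w$ has discrepancy at most $\delta'$ for these tests. Also $Ez^2\le1$ and $ET(w)^2\le1$.*

*Proof.* Symmetrization preserves the hypothesis, $T(w)$ and $z$, so let $T$ be symmetric. The last two bounds follow from the hypothesis and convexity.

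If $k=2$, then $ET^2\preceq I$. Let $T'$ retain the eigenvalues of $T$ of modulus at most $1/\sqrt{\delta'}$. For any state $\varrho$,

$$
E|\mathrm{tr}\,\varrho(T-T')|\le\sqrt{\delta'}\,E\,\mathrm{tr}(\varrho T^2)\le\sqrt{\delta'}.
$$

Apply this to $\varrho=ww^T$ and $\varrho=\rho$, and use the test $\sqrt{\delta'}\,T'$. The total error is at most $3\sqrt{\delta'}$.

For $k\ge3$, let $g\sim N(0,I)$ be independent of $T$. The form $T(g,\cdot,\dots,\cdot)$ has order $k-1$ and satisfies the same hypothesis.

If $k=3$, write $\rho=\sum_i\lambda_ie_ie_i^T$ and $y=\sum_i\lambda_iT(\cdot,e_i,e_i)$. Then $E|y|^2\le1$ by convexity. The case $k=2$ gives

$$
E|T(\cdot,w,w)-y|=\sqrt{\pi/2}\;E|T(g,w,w)-\langle g,y\rangle|\le4\sqrt{\delta'}.
$$

The second test is the orthogonal projector $M$ onto the span of $y$. It gives $E\,w^TMw\le\|\rho\|+\delta'\le2\delta'$. By the Cauchy–Schwarz inequality, $E|\langle y,w\rangle|\le\sqrt{2\delta'}$. Thus $E|T(w)|\le6\sqrt{\delta'}$.

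If $k\ge4$, use induction and

$$
|T(w)|\le|T(\cdot,w,\dots,w)|=\sqrt{\pi/2}\;E_g|T(g,w,\dots,w)|.\qquad\square
$$

**Lemma A.3.** *For all $m\ge0$ and $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $d\ge1/\delta$, let $\rho$ be a state with $\|\rho\|\le\delta$, and let $F$ be a moment form of degree $m$. There are a test $M$ and a number $c$ such that*

$$
|w|\le1,\quad D_M(w)\le\delta\quad\Longrightarrow\quad|F(w)-c|\le\epsilon.
$$

*A polynomial-time sampler for such a test can be constructed, with failure probability at most $\zeta$, in time polynomial in $d$ and $1/\zeta$.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. If $m=1$, then $F(w)=\langle w,\mu\rangle$ with $\mu=E[hZ]$ and $|\mu|\le1$. Estimate $\mu$ by a sample mean $\widehat\mu$ to within $\epsilon/2$, and use the projector onto $\widehat\mu$ as the test. Then $|F(w)|\le\epsilon/2+2\sqrt{2\delta}$.

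Let $m\ge2$, and use the notation of Section 2.3. Constants $\sigma\ge2$, $\eta\le1$, $J$, $\delta'$ and $\delta\le1/\sigma$ will be chosen in this order, depending only on $m$ and $\epsilon$. In particular, $\sigma\le d$. Put $\Lambda=\sum_b4^{-b}P_b$. Then

$$
\rho\preceq\Lambda,\qquad\mathrm{tr}\,\Lambda\le8,\qquad\sum_b4^{-b}\le11\delta,\qquad 1/d\le4^{-b}\le1. \tag{A.1}
$$

*Step 1: the regressions.* Let $a_b^0(Y_b)$ be the coordinatewise $L^2$ projection of $hZ$ onto polynomials of degree at most $m-1$ in $Y_b$. Its $L^2$ norm is at most that of $E[hZ\mid Y_b]$.

Let $d_j=\mathrm{rank}\,P_j$. The Gaussian maximum entropy bound and $\log(1+x)\le\sqrt x$ give

$$
I(Z;Y_b)\le\frac12\sum_{j\le b}d_j\log(1+4^{b-j}\sigma^{-2})\le\frac1{2\sigma}\sum_{j\le b}d_j2^{b-j}.
$$

Hence $\sum_b4^{-b}I(Z;Y_b)\le\mathrm{tr}\,\Lambda/\sigma$. Lemma A.1 and (A.1) now yield $\sum_b4^{-b}E|a_b^0|^2\le C/\sigma$.

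These projections can be estimated accurately. Use orthonormal coordinates on the range of $P_{\le b}$, where the eigenvalues of $N_b$ lie in $[d^{-1/2},d]$. For $|x|\le2\sqrt d$, the substitution $f\mapsto f(x+N_b\,\cdot)$ and its inverse have norm at most $d^C$ on coefficient vectors of polynomials of degree less than $m$. The same is true of the change between the monomial and Hermite bases. Since $P(|Z|\le2\sqrt d)\ge3/4$, the Gram matrix of the monomials in $Y_b$ is at least $d^{-C}I$.

All terms in the normal equations have second moments at most $d^C$. By Chebyshev's inequality, polynomially many draws therefore give, with the required probability, fits with coefficients at most $d^C$ and

$$
E|a_b(Y_b)-a_b^0(Y_b)|^2\le d^{-2m-4}. \tag{A.2}
$$

We condition on these fits. Writing $a_b$ for $a_b(Y_b)$, we have

$$
\sum_b4^{-b}E|a_b|^2\le C/\sigma. \tag{A.3}
$$

*Step 2: the expansion (2.8).* Let $x_t$ be a piecewise linear real path from $0$ to $x$. Differentiating $x_t^m+mx_t^{m-1}(x-x_t)$ gives

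$$
x^m=m(m-1)\int(x-x_t)\,\dot x_t\,x_t^{m-2}\,dt.
$$

Apply this to the path $\langle(P_{<b}+sP_b)w,Z\rangle$, taking the blocks in increasing order. We obtain

$$
F(w)=m(m-1)\sum_bE\Big[h\prod_{i=0}^{m-1}\langle A_iw,Z\rangle\Big].
$$

Fix $b$ and $s$, and put $u=\sum_{i\ge1}t_iA_iw$. This vector lies in the range of $P_{\le b}$. Let $f(Y_b)$ be the coefficient of $t_1\cdots t_{m-1}$ in

$$
e^{\langle u,Y_b\rangle-|N_bu|^2/2}=e^{\langle u,Z\rangle}\,e^{\langle N_bu,G\rangle-|N_bu|^2/2}.
$$

Then $f$ is a polynomial of degree at most $m-1$, and

$$
f(Y_b)=\sum_Sq_{b,S}(w)\,\mathcal H\big((N_bA_iw)_{i\in S}\big).
$$

Averaging over $G$ leaves only $S=\emptyset$. Consequently,

$$
E\Big[h\prod_{i=0}^{m-1}\langle A_iw,Z\rangle\Big]=E[\langle A_0w,hZ\rangle f(Y_b)]=E[\langle A_0w,a_b^0\rangle f(Y_b)].
$$

There are at most $d$ blocks, and $\|f(Y_b)\|_2\le C\sigma^m$. By (A.2), replacing every $a_b^0$ by $a_b$ costs at most $C/d\le C\delta$ in total. Substituting the expansion of $f$ and averaging over $G$ proves (2.8).

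We next bound its terms. Bessel's inequality for Hermite polynomials gives

$$
E\|\tau_{b,k}(Z)(u_0,\cdot,\dots,\cdot)\|_F^2\le k!\,E\langle u_0,a_b\rangle^2. \tag{A.4}
$$

Define

$$
\alpha_b(w)^2=E\langle P_bw,a_b\rangle^2+E\langle P_{>b}w,a_b\rangle^2,\qquad\omega_b(w)=|N_bw|/\sigma,
$$

and let $R\succeq0$ be given by $w^TRw=\sum_b\alpha_b(w)^2$. By (A.3), $\mathrm{tr}(\Lambda R)\le C/\sigma$. For $|w|\le1$, we have $\omega_b\le1$ and $\sum_b\omega_b^2\le4/3$.

The $A_i$ are contractions commuting with $N_b$, so (A.4) gives $\|T_{b,S}(w)\|_2\le C\alpha_b(\sigma\omega_b)^{|S|}$. Also $\|q_{b,S}(w)\|_2\le C|P_bw|$ whenever $1\notin S$. The Cauchy–Schwarz inequality then yields

$$
\begin{aligned}
\sum_b|E[T_{b,\emptyset}(w)q_{b,\emptyset}(w)]|&\le C(w^TRw)^{1/2},\\
\sum_b\|T_{b,S}(w)\|_2&\le C\sigma^m(w^TRw)^{1/2}\qquad(S\ne\emptyset).
\end{aligned} \tag{A.5}
$$

*Step 3: reduction to a bounded number of terms.* For a set $\Gamma$ of block indices, put $P_\Gamma=\sum_{b\in\Gamma}P_b$. Partition the indices from left to right into intervals. Each interval starts with one index and is extended as long as $\mathrm{tr}(\Lambda P_\Gamma)$ stays at most $\eta$. Two consecutive intervals have total mass greater than $\eta$, so there are at most $C/\eta$ intervals. Call an interval *long* if it has more than one index. A long interval has mass at most $\eta$.

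Call a pair $(\Gamma,S)$ *retained* if $S\ne\emptyset$ and either $\Gamma$ is a singleton or $1\in S$. For such a pair put

$$
T_{\Gamma,S}=\sum_{b\in\Gamma}T_{b,S},\qquad q_{\Gamma,S}=q_{\min\Gamma,\,S}.
$$

Define $Q\succeq0$ by $u^TQu=\sum E\|T_{\Gamma,S}\times_iu\|_F^2$, summed over all retained pairs and all slots. We claim that

$$
\mathrm{tr}(\Lambda Q)\le C\sigma^{2m}. \tag{A.6}
$$

A term of this trace is the expected squared Frobenius norm of $T_{\Gamma,S}$ composed with $\Lambda^{1/2}$ in one slot. We have

$$
\|A_0\Lambda^{1/2}\|\le2^{-b},\qquad\|N_bA_i\Lambda^{1/2}\|\le\sigma2^{-b},\qquad\|N_bA_i\|\le\sigma.
$$

By (A.4), a single $T_{b,S}$ thus contributes at most $C\sigma^{2m}4^{-b}E|a_b|^2$. If $1\in S$, then slot $1$ of $T_{b,S}$ is supported on the range of $P_b$, also after composition with $\Lambda^{1/2}$. The tensors for different $b$ are therefore orthogonal, and their contributions add. Now (A.3) proves (A.6).

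Put $W=\sigma R+\sigma^{-2m}Q$, so that $\mathrm{tr}(\rho W)\le C$. This matrix is the mean of a positive semidefinite random matrix that can be sampled, and whose entries have second moments at most $d^C$. A sample mean of polynomial size gives $\widehat W\succeq0$ with $\|\widehat W-W\|\le1$, with the required probability. Let $\Pi$ be the spectral projector of $\widehat W$ for $[0,1/\eta]$.

We include the deterministic tests

$$
I-\Pi,\qquad\eta\,\Pi\widehat W\Pi,\qquad P_\Gamma\ \text{ for each long }\Gamma.
$$

Suppose that $|w|\le1$ and that $w$ has discrepancy at most $\eta$ for each of them. Put $\bar w=\Pi w$. Since $I-\Pi\preceq\eta\widehat W$ and $\Pi\widehat W\Pi\preceq\widehat W$, we get

$$
|w-\bar w|^2\le C\eta,\qquad\bar w^TR\bar w\le C/\sigma,\qquad|P_\Gamma\bar w|\le C\sqrt\eta\quad(\Gamma\text{ long}).
$$

Apply (2.8) at $\bar w$. By (A.5), the terms with $S=\emptyset$ total at most $C\sigma^{-1/2}$.

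Let $b$ belong to a long interval $\Gamma$. If $1\notin S$, then $\|q_{b,S}(\bar w)\|_2\le C\sqrt\eta$. If $1\in S$, the matrices defining $q_{b,S}$ and $q_{\Gamma,S}$ differ only on the range of $P_\Gamma$, so $\|q_{b,S}(\bar w)-q_{\Gamma,S}(\bar w)\|_2\le C\sqrt\eta$. The second bound in (A.5) and the Lipschitz property of $F$ give

$$
\Big|F(w)-m(m-1)\sum_{\text{retained}}E[T_{\Gamma,S}(\Pi w)\,q_{\Gamma,S}(\Pi w)]\Big|\le C(\sigma^{-1/2}+\sigma^m\sqrt\eta). \tag{A.7}
$$

Choose $\sigma$, and then $\eta$, to make this at most $\epsilon/3$.

*Step 4: lowering the degree.* Put $L=\sigma^m\sqrt{2/\eta}$. Then $\Pi Q\Pi\preceq L^2I$. Thus, for every retained pair,

$$
\widetilde T=L^{-1}T_{\Gamma,S}(\Pi\,\cdot,\dots,\Pi\,\cdot)
$$

satisfies the hypothesis of Lemma A.2, with order $|S|+1$. Include the tests of that lemma with tolerance $\delta'$. Let $z$ be the variable it provides, and put $z'=z\mathbf 1\{|z|\le J\}$.

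If $w$ passes these tests, then $\Delta=\widetilde T(w)-z'$ satisfies $\|\Delta\|_1\le C\sqrt{\delta'}+1/J$ and $\|\Delta\|_2\le2$. Hölder's inequality gives

$$
|E[\Delta\,q_{\Gamma,S}(\Pi w)]|\le\|\Delta\|_1^{1/2}\|\Delta\|_2^{1/2}\|q_{\Gamma,S}(\Pi w)\|_4\le C(\sqrt{\delta'}+1/J)^{1/2}.
$$

There are at most $C/\eta$ retained pairs. For large $J$ and small $\delta'$, replacing every $T_{\Gamma,S}(\Pi w)$ in (A.7) by its $Lz'$ therefore costs at most $\epsilon/3$.

The terms with $|S|\ge2$ now vanish, because $z=0$. Each other term is $Lm(m-1)$ times

$$
E\Big[z'\prod_{i=1}^n\langle w,U_iZ\rangle\Big],\qquad n=m-2,
$$

where the $U_i$ are contractions whose only randomness is $s$. For $n=0$ this is a constant. For $n\ge1$, polarization with independent signs $\xi_i$ rewrites it as

$$
\frac{Jn^n}{n!}\,E\Big[\frac{z'\xi_1\cdots\xi_n}{J}\Big\langle w,\frac1n\sum_{i=1}^n\xi_iU_iZ\Big\rangle^n\Big].
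$$

The last expectation is a moment form of degree $m-2$, and its defining pair can be sampled in polynomial time. Apply the induction hypothesis to each such form, with accuracy $\epsilon\eta/(CLJ)$. For vectors passing the resulting tests, the whole sum is within $\epsilon/3$ of a number $c$ that does not depend on $w$.

The number of tests and all their tolerances depend only on $m$ and $\epsilon$. Merge them, and take $\delta$ small enough. A union bound over the estimation steps controls the failure probability. The recursion has bounded depth and bounded branching, so its cost is polynomial. $\square$

**Proof for Proposition 2.1:**

For a form of degree $m$, expand

$$
F(v+w)=\sum_{j=0}^m\binom mjE\big[h\langle v,Z\rangle^{m-j}\langle w,Z\rangle^j\big].
$$

Truncating the weights $h\langle v,Z\rangle^{m-j}$ at a level $J$ changes this by at most $C/J$, uniformly for $|v|\le2$ and $|w|\le1$. Choose $J$ to make the error at most $\epsilon/4$.

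What remains is a linear combination of $m+1$ moment forms in $w$, with coefficients bounded in terms of $m$ and $\epsilon$. Apply Lemma A.3 to each of them with small enough accuracy and failure probability. Do this for every $F_i$, and merge the tests. On passing vectors, each $F_i(v+w)$ is then within $\epsilon/2$ of a constant. $\square$

**Proof for Theorem 4.1:**

*Success of one run.* Fix $w^*$ with $|w^*|\le1$, and suppose $d\ge1/\delta$. We show that, with probability at least $d^{-C}$ where $C=C(m,N,\epsilon)$, Algorithm 2.1 returns $\widehat w$ with $\max_i|F_i(\widehat w)-F_i(w^*)|\le\epsilon$.

Write $w=w^*-v$. While $|w|\le1$, the potential

$$
\Phi(H)=\log(1+\mathrm{tr}\,e^H)-w^THw
$$

is nonnegative, and $\Phi(0)=\log(1+d)$. For symmetric $M$ with $\|M\|\le1$, the Golden–Thompson inequality and $e^{\gamma M}\preceq I+\gamma M+\gamma^2I$ give

$$
\Phi(H+\gamma M)\le\Phi(H)-\gamma\{w^TMw-\mathrm{tr}(\rho M)\}+\gamma^2.
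$$

Thus $\Phi$ falls by at least $\gamma^2$ when the expression in braces is at least $2\gamma$. At each iteration, one of the following four cases defines a *good* move.

1. If $\lambda_1>\beta$ and $\langle e_1,w\rangle^2<\beta/2$, move (a) lowers $\Phi$ by at least $\gamma^2$.
2. If $\lambda_1>\beta$ and $\langle e_1,w\rangle^2\ge\beta/2$, move (b) with the correct sign lowers $|w|^2$ by at least $\beta/2$.
3. Suppose $\lambda_1\le\beta$, the test is constructed successfully, and $D_M(w)>\delta$. The variable $|w^TMw-\mathrm{tr}(\rho M)|$ is at most $2$, so it exceeds $\delta/2$ with probability at least $\delta/4$. Move (c) with the correct sign then lowers $\Phi$ by at least $\gamma^2$.
4. Suppose $\lambda_1\le\beta$, the test is constructed successfully, and $D_M(w)\le\delta$. The vector $w'=\sum_i\xi_i\sqrt{\lambda_i}e_i$ has $|w'|\le1$. For each fixed $M$,
$$
E_\xi\{w'^TMw'-\mathrm{tr}(\rho M)\}^2=2\sum_{i\ne j}\lambda_i\lambda_j(e_i^TMe_j)^2\le2\beta=\delta^2/4.
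$$
Hence $D_M(w')\le\delta$ with probability at least $1/2$. By Proposition 2.1, move (d) then returns a vector as required.

Given a history of good moves, the next move is good with probability at least $\delta/24$. Along such a history, $|w|\le1$ and $|v|\le2$. There are at most $2/\beta$ moves of type (b), and at most $\gamma^{-2}\log(1+d)$ consecutive moves of types (a) and (c). So a run of good moves returns within $t_0$ iterations. Its probability is at least $(\delta/24)^{t_0}\ge d^{-C}$.

*All targets at once.* The set $\{(F_1(w),\dots,F_N(w)):|w|\le1\}$ has an $\epsilon$-net, consisting of its own points, whose size is bounded independently of $d$. Apply the preceding bound to one preimage of each net point. After polynomially many independent runs, with probability at least $0.99$, every $w^*$ is matched within $2\epsilon$ by some output.

*From moments to distributions.* Let $\mathcal P$ be the set of distributions on $\mathbb R^r$ satisfying (2.2). It contains every $\nu_B$. By the uniform tail bound, $\mathcal P$ is compact in $W_2$, moments are continuous on it, and its members are determined by their moments. Compactness gives a finite set $\mathcal I$ of pairs $(\theta,m)$ with $|\theta|=1$, and a number $\epsilon'>0$, such that for $\nu,\nu'\in\mathcal P$,

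$$
\max_{(\theta,m)\in\mathcal I}\Big|\int\langle\theta,y\rangle^m\,d(\nu-\nu')(y)\Big|\le\epsilon'\quad\Longrightarrow\quad W_2(\nu,\nu')\le\epsilon. \tag{A.8}
$$

Both $\mathcal I$ and $\epsilon'$ depend only on $r,\kappa$ and $\epsilon$.

Run the search with a small accuracy $\epsilon''$ on the forms (2.4) indexed by $\mathcal I$. Include also the forms $E\langle w,\theta\otimes g\rangle^2$, where $g\sim N(0,I_p)$ and $\theta$ ranges over the coordinate vectors of $\mathbb R^r$ and their normalized pairwise sums.

Suppose an output $\mathrm{vec}(V)/\sqrt r$ matches $\mathrm{vec}(B)/\sqrt r$. The additional forms give $\|V^TV-I_r\|\le C_r\epsilon''$. The polar factor $\widehat B$ of $V$ therefore satisfies $\|\widehat B-V\|\le C_r\epsilon''$. Moment forms are Lipschitz, so (A.8) applies to $\nu_{\widehat B}$ and $\nu_B$ once $\epsilon''$ is small enough.

Finally, if $pr<1/\delta$, the dimension is bounded and a fixed net of $\mathrm{St}(p,r)$ suffices. $\square$

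**Proof for Theorem 4.2:**

Enlarge $\kappa$ so that $G_\vartheta\in\mathcal P$ for all $\vartheta\in\Theta$.

(i) The mixture log-density is jointly continuous in $(y,\vartheta)$, and is bounded in modulus by $C(1+|y|^2)$. Its integral against $\nu$ is therefore uniformly continuous on the compact set $\mathcal P\times\Theta$. By Theorem 4.1, the list and a fixed net of $\Theta$ contain a pair within $\epsilon/2$ of the supremum. There are polynomially many pairs, and their log-densities have uniformly bounded variances. A validation sample of polynomial size estimates all their values within $\epsilon/4$ with probability at least $0.99$.

(ii) By Theorem 4.1 and uniform continuity of moments, the list and a fixed net contain a pair whose moments indexed by $\mathcal I$ differ by at most $\epsilon'/2$. Estimate all candidate moments within $\epsilon'/4$. The selected pair then satisfies the hypothesis of (A.8).

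(iii) Work on the event in (ii), and suppose no suitable $\eta$ exists. Take a sequence of counter examples with $\eta\to0$, allowing $p$ to vary. By (4.1), there are orthogonal matrices $O$ such that $Y=(B^*O)^TX$ and $\widehat Y=\widehat B^TX$ satisfy

$$
E|Y-\widehat Y|^2\le r\kappa^2\eta^2.
$$

The law of $Y$ is $G_\vartheta$, where $\vartheta\in\Theta$ is the rotated true parameter. Thus $W_2(G_\vartheta,G_{\widehat\vartheta})\to0$.

A finite Gaussian mixture with positive weights and distinct components determines its parameters up to order [21]. Along a subsequence, and after relabeling, $\vartheta$ and $\widehat\vartheta$ therefore have a common limit. For that limit, ties between weighted component densities form a null set. Off this set, the assignment is unchanged by small perturbations of the point and the parameters. Hence the disagreement probability tends to zero, a contradiction. $\square$

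## Appendix B: Counter Examples for Heavier Tails

**Proof for Theorem 4.3(i):**

We use the following result of Harrow and Montanaro [14]. From a 3-SAT instance of size $n$, one can construct in time $\exp(\sqrt n\,(\log n)^{O(1)})$ a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$ with this property. The maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$ is $1$ if the instance is satisfiable, and at most $1/2$ otherwise.

Let $g,g'$ be independent standard complex Gaussian vectors. Regard $X=M(g\otimes g')$ as a real vector of dimension $2D^2$. For a unit vector $u$, let $s_1\ge s_2\ge\cdots$ be the singular values of $Mu$, reshaped as a $D\times D$ matrix. Then $\sum_is_i^2\le1$.

The real projection $\langle u,X\rangle$ is distributed as a centered normal variable with random variance $\frac12\sum_is_i^2E_i$, where the $E_i$ are independent standard exponential variables. Thus $X$ is sub-exponential with an absolute constant, and

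$$
E\langle u,X\rangle^4=\frac34\Big\{\Big(\sum_is_i^2\Big)^2+\sum_is_i^4\Big\}.
$$

In the satisfiable case, $M$ fixes a unit product vector, at which this moment equals $3/2$. Otherwise,

$$
s_1^2\le\max_{x,y}|M(x\otimes y)|^2\le1/2,
$$

so the moment is at most $9/8$ for every $u$.

Sixth moments are uniformly bounded, so the fourth moment is Lipschitz in $W_2$ on these distributions. For a small absolute $\epsilon$, estimating it on every member of the list distinguishes the two cases. $\square$

**Proof for Theorem 4.3(ii):**

By the PCP theorem [3] and the usual clause-by-clause reduction, there is $\gamma_0>0$ for which the following is NP-hard. Given a satisfiable not-all-equal 3-SAT instance, find an assignment that satisfies a fraction at least $1-\gamma_0$ of its clauses.

Let the instance have $p$ variables, and represent its literals by signed coordinate vectors. Choose a clause uniformly. With probability $1/2$ let $X_0$ be one of its three literal vectors, chosen uniformly, and otherwise let $X_0$ be their sum. Put

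$$
X=\sqrt p\,\xi X_0+sg,
$$

with an independent sign $\xi$ and $g\sim N(0,I_p)$. If $x\in\{-1,1\}^p$ satisfies the instance, then $\langle x,X_0\rangle=\pm1$. So $B=x/\sqrt p$ gives $\nu_B=G_*$.

Conversely, suppose that $W_2(\nu_B,G_*)\le\epsilon$. The noise $s\langle B,g\rangle$ has the same distribution for every unit $B$. Divide by its characteristic function and apply Lévy's continuity theorem. As $\epsilon\to0$, the law of $\sqrt p\,\xi\langle B,X_0\rangle$ tends to the uniform law on $\{-1,1\}$, uniformly over instances. For a small fixed $\epsilon$, this variable is therefore within $1/4$ of $\{-1,1\}$ with probability at least $1-\gamma_0/6$.

It follows that, for a fraction at least $1-\gamma_0$ of the clauses, the three literal values of $\sqrt p\,B$ and their sum are all within $1/4$ of $\{-1,1\}$. Three such values of the same sign would have a sum of modulus at least $9/4$. Hence the signs of the coordinates of $B$ satisfy all these clauses. $\square$

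## References

[1] S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, Online learning of quantum states, *Advances in Neural Information Processing Systems*, **31** (2018).

[2] S. Arora and S. Kale, A combinatorial, primal-dual approach to semidefinite programs, *Journal of the ACM*, **63** (2016).

[3] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, **45** (1998), 501–555.

[4] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, *STOC*, 2012.

[5] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. Müller, In search of non-Gaussian components of a high-dimensional distribution, *Journal of Machine Learning Research*, **7** (2006), 247–282.

[6] F. Brandão and A. Harrow, Estimating operator norms using covering nets, arXiv:1509.05065.

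[7] I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel, SoS certifiability of subgaussian distributions and its algorithmic applications, *STOC*, 2025.

[8] I. Diakonikolas, D. Kane and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *FOCS*, 2017.

[9] B. Even, C. Giraud and N. Verzelen, Computational lower bounds in latent models: clustering, sparse-clustering, biclustering, arXiv:2506.13647.

[10] M. Fathi, Higher-order Stein kernels for Gaussian approximation, *Studia Mathematica*, **256** (2021).

[11] J. Friedman and J. Tukey, A projection pursuit algorithm for exploratory data analysis, *IEEE Transactions on Computers*, **C-23** (1974), 881–890.

[12] A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica*, **19** (1999), 175–220.

[13] N. Goyal and A. Shetty, Non-Gaussian component analysis using entropy methods, *STOC*, 2019.

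[14] A. Harrow and A. Montanaro, Testing product states, quantum Merlin-Arthur games and tensor optimization, *Journal of the ACM*, **60** (2013).

[15] P. Huber, Projection pursuit, *Annals of Statistics*, **13** (1985), 435–475.

[16] M. Löffler, A. Wein and A. Bandeira, Computationally efficient sparse clustering, arXiv:2005.10817.

[17] A. Moitra and G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, *FOCS*, 2010.

[18] D. Russo and J. Zou, Controlling bias in adaptive data analysis using information theory, *AISTATS*, 2016.

[19] Y. S. Tan and R. Vershynin, Polynomial time and sample complexity for non-Gaussian component analysis: spectral methods, *COLT*, 2018.

[20] S. Vempala and Y. Xiao, Structure from local optima: learning subspace juntas via higher order PCA, arXiv:1108.3329.

[21] S. Yakowitz and J. Spragins, On the identifiability of finite mixtures, *Annals of Mathematical Statistics*, **39** (1968), 209–214.

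[22] L. Yang, J. Wang and S. Ma, Reduced-rank modeling for high-dimensional model-based clustering, *Journal of Computational Mathematics*, **36** (2018), 426–440.
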